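# A Runge phenomenon in the Fourier-based inference of interaction kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the interaction kernel of a mean-field particle system from the path of one particle, when the kernel is expanded in the orthogonal polynomials of the invariant measure. The known error bound for this method contains a truncation bias whose decay has been left open. We determine when it decays. If the invariant measure is Gaussian, the method converges for every kernel. Otherwise, the Laplace transform of the invariant measure has a complex zero of smallest modulus $R$. The method then converges if the kernel is an entire function of exponential type less than $R$, and only if it is of type at most $R$. In particular, under polynomial confinement it diverges superexponentially for every nonzero short-range kernel. The same threshold holds for radial systems in any dimension. We also prove that, for almost every short-range perturbation in a class of convex models, no choice of the truncation level is consistent, even one made with knowledge of the true kernel. Finally, we show that a convexity constraint restores convergence whenever the potential is identifiable among convex potentials.

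## 1 Introduction

Diffusions with mean-field interaction are standard models for opinion formation, swarming, chemotaxis, and the training of wide neural networks. The force between the particles often has to be learned from data. Nonparametric approaches to this problem include kernel estimators [7], least squares [3, 11], deconvolution [1, 2], moment methods [6], and Bayesian methods [17]. When a single particle is observed over a long time, polynomial kernels are especially convenient, because the mean-field drift then depends on finitely many moments [9, 18]. Pavliotis and Zanoni [19] proposed to reach general kernels by letting the degree grow, using the orthogonal polynomials of the invariant measure as a basis.

The purpose of this paper is to determine for which kernels this passage to the limit is valid. The answer is governed by the complex zeros of the Laplace transform of the invariant measure, and no amount of smoothness on the real line is sufficient.

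We consider the system

$$
dX^{(n)}_t=-V'(X^{(n)}_t)\,dt-\frac1N\sum_{i=1}^N W'(X^{(n)}_t-X^{(i)}_t)\,dt+\sqrt{2\sigma}\,dB^{(n)}_t,\qquad n=1,\dots,N, \tag{1.1}
$$

where $V$ and $\sigma>0$ are known, the kernel $W'$ is unknown, and the $B^{(n)}$ are independent Brownian motions. An invariant density of the mean-field limit is a probability density satisfying

$$
\rho\propto e^{-(V+W*\rho)/\sigma}. \tag{1.2}
$$

The following assumption is in force throughout.

**Assumption 1.1.** The potentials are $C^1$, with $|V'(x)|+|W'(x)|\le Ce^{C|x|}$. The density $\rho$ solves (1.2), and $\rho(x)\le Ce^{-c|x|^\alpha}$ for some $\alpha>1$.

**Remark 1.2.** The tail bound holds with $\alpha=2$ when $V$ is uniformly convex and $W$ is convex, which is the setting of [14] adopted in [19]. If (1.2) has several solutions, our results on the bias apply to each one that satisfies the bound.

Let $\mathcal P_K$ denote the polynomials of degree at most $K$. We write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $\Pi_K$ for the orthogonal projection onto $\mathcal P_K$ in this space. One observes $Y_t=X^{(1)}_t$ on $[0,T]$ and forms the occupation measure $\nu=T^{-1}\int_0^T\delta_{Y_t}\,dt$. The linear system of [19] defines the polynomial $\widetilde w_K\in\mathcal P_K$ such that

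$$
\int q\,(V'+\widetilde w_K*\nu)\,d\nu=\sigma\int q'\,d\nu\qquad\text{for all }q\in\mathcal P_K. \tag{1.3}
$$

Let $w_K$ be the solution with exact data $\nu=\rho$. By (1.2) and integration by parts,

$$
w_K*\rho=\Pi_K g,\qquad g:=W'*\rho. \tag{1.4}
$$

After projecting the coefficients of $\widetilde w_K$ onto a compact set, [19, Section 3.2] bounds the expected error in $L^2(\rho)$ by

$$
C(K)\Big(\frac1{\sqrt T}+\frac1{\sqrt N}\Big)+\delta(K)+\epsilon(K),\qquad \delta(K)=2\|w_K-\Pi_KW'\|,\quad \epsilon(K)=\|W'-\Pi_KW'\|.
$$

We always have $\epsilon(K)\to0$, and

$$
\|w_K-W'\|^2=\tfrac14\delta(K)^2+\epsilon(K)^2. \tag{1.5}
$$

Hence the method converges exactly when $\delta(K)\to0$. In [19] this is verified for polynomial kernels and is expected to hold for large classes of models. That paper also asks for the dependence of the error on $K$, a data-driven choice of $K$, and an extension to higher dimensions.

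These questions concern more than one estimator. The polynomial $w_K$ minimizes $\|(p-W')*\rho\|^2$ over $p\in\mathcal P_K$, and this quantity is proportional to the relative entropy rate between the true stationary diffusion and the one with drift $-V'-p*\rho$. Thus $w_K$ is also the target of polynomial least squares and of the likelihood with a plugged-in invariant measure.

Several earlier results are related to ours. Seidman [21] constructed ill-posed problems for which least-squares projection fails, and Lang and Lu [12] showed that kernel learning in the mean-field limit is ill-posed. The polynomial approximation bounds of [3] measure the error after convolution, so they do not control $\delta(K)$. Zeros of the Laplace transform are a known obstruction to the injectivity of convolution (see [15]). The divergence found here occurs inside classes on which convolution is injective. Finally, if $\Pi_K$ is replaced by Taylor truncation, (1.4) gives an Appell series, for which the role of the smallest zero is classical [4]. We use the contour integrals of that theory, and transfer them to general orthogonal polynomials through the Grace–Walsh–Szegő theorem.

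Our main contributions are the following.

- We find the threshold for convergence, the exact exponential rate of $\delta(K)$, and the growth of the inverse of the linear system (Theorem 3.3). The threshold extends to radial systems in every dimension (Theorem 3.6).
- For even non-Gaussian equilibria in any dimension, we prove that almost every short-range perturbation causes divergence along the whole sequence (Theorem 4.2). In one dimension, we prove that no rule for selecting $K$ from the data is consistent when $1\ll T\ll N$ (Theorem 4.3).
- We show that the same linear system, solved under a convexity constraint, converges whenever the invariant measure determines the potential among convex ones (Theorem 4.5).

**Outline.** Section 2 relates orthogonal expansions to entire functions. Section 3 establishes the convergence threshold. Section 4 treats the choice of $K$ and the constrained method. Section 5 discusses examples, and Section 6 lists open questions.

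## 2 Orthogonal polynomials and entire functions

Let $\psi_k(x)=\kappa_kx^k+\cdots$, with $\kappa_k>0$, be the orthonormal polynomials of $\rho$, and set

$$
a_k=k!\,\kappa_k.
$$

They form a basis of $L^2(\rho)$, since $\rho$ has exponential moments. This section uses only the tail bound and a positive lower bound for $\rho$ on some interval. We fix $\gamma\in(1/\alpha,1)$.

For a bounded nondegenerate interval $I$, let $\|\cdot\|_I$ be the unweighted $L^2(I)$ norm. Expansion in Legendre polynomials and Markov's inequality for derivatives give, for $p\in\mathcal P_k$ and $k\ge1$,

$$
|p(z)|\le \big(C(1+|z|)\big)^k\|p\|_I\quad(z\in\mathbb C),\qquad \sup_I|p^{(j)}|\le C_jk^{2j+1}\|p\|_I. \tag{2.1}
$$

Applied in each variable, these yield the same bounds on cubes, with a larger power of $k$ in the second.

**Lemma 2.1.** *For every $r>0$, all large $k$, and all $p\in\mathcal P_k$,*

$$
\int_{|x|>k^\gamma}e^{r|x|}p^2\rho\,dx\le\|p\|^2.
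$$

*Moreover, for large $k$ the zeros of $\psi_k$ lie in $[-2k^\gamma,2k^\gamma]$, and $a_k/a_{k-1}\ge k^{1-\gamma}/2$.*

*Proof.* On the domain of integration $k<|x|^{1/\gamma}$. By (2.1), the integrand is at most

$$
C\|p\|^2\exp\big(2|x|^{1/\gamma}\log(C(1+|x|))+r|x|-c|x|^\alpha\big).
$$

The exponential does not depend on $k$ and is integrable, because $1/\gamma<\alpha$. This proves the first claim.

The zeros of $\psi_k$ are real and simple. If $x_0$ is one of them and $p=\psi_k/(x-x_0)$, then $\int(x-x_0)p^2\rho=0$. The first claim therefore gives $|x_0|\le k^\gamma+1$. Finally, $\kappa_{k-1}/\kappa_k=\int x\psi_{k-1}\psi_k\rho\le\|x\psi_k\|\le2k^\gamma$. ∎

The *exponential type* $\tau(f)$ is the infimum of the $r>0$ for which $f$ agrees almost everywhere with an entire function bounded by $Ce^{r|z|}$. If there is no such $r$, we set $\tau(f)=\infty$. For $r>\tau(f)$, the Borel transform $f^\sharp$ gives the representation (see [4])

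$$
f(x)=\frac1{2\pi i}\oint_{|z|=r}f^\sharp(z)e^{zx}\,dz,\qquad f^\sharp(z)=\sum_{n\ge0}\frac{f^{(n)}(0)}{z^{n+1}}. \tag{2.2}
$$

The next lemma excludes cancellation in $\psi_k^\sharp$. We use the Grace–Walsh–Szegő theorem [20]: if a polynomial $F$ is symmetric and affine in each variable, and $x_1,\dots,x_k$ lie in a closed disc, then $F(x_1,\dots,x_k)=F(\xi,\dots,\xi)$ for some $\xi$ in that disc.

**Lemma 2.2.** *Uniformly on compact subsets of $\mathbb C\setminus\{0\}$,*

$$
|\psi_k^\sharp(z)|=a_k|z|^{-k}e^{o(k)}.
$$

*Proof.* Let $x_1,\dots,x_k$ be the zeros of $\psi_k$, and let $e_j$ be the elementary symmetric polynomials. By Lemma 2.1 and the theorem just quoted, there is $\xi$ with $|\xi|\le2k^\gamma$ such that

$$
\frac{z^{k+1}\psi_k^\sharp(z)}{a_k}=\sum_{j=0}^k\frac{(k-j)!}{k!}(-z)^je_j(x_1,\dots,x_k)=\sum_{j=0}^k\frac{(-z\xi)^j}{j!}.
$$

Since $|z\xi|=o(k)$, we have $|e^{-z\xi}|=e^{o(k)}$. The last sum differs from $e^{-z\xi}$ by at most $|z\xi|^{k+1}e^{|z\xi|}/(k+1)!$, which is less than $e^{-k}$ for large $k$. ∎

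We can also read the type of a function from its Fourier coefficients. For Freud weights, results of this kind can be found in [16].

**Proposition 2.3.** *If $f=\sum_kf_k\psi_k\in L^2(\rho)$ is real, then $\tau(f)=\limsup_k|a_kf_k|^{1/k}$.*

*Proof.* For $r>0$ and large $k$, Lemma 2.1 gives

$$
|\psi_k(z)|\le a_k\frac{(|z|+2k^\gamma)^k}{k!}\le a_kr^{-k}e^{2rk^\gamma}e^{r|z|}.
$$

If $r$ exceeds the upper limit in the statement, the series therefore converges locally uniformly in $\mathbb C$ and is bounded by $Ce^{r|z|}$. Thus $\tau(f)\le r$.

Conversely, let $r>\tau(f)$. By (2.2), $|f^{(k)}(x)|\le Cr^ke^{r|x|}$. Let $p\in\mathcal P_{k-1}$ interpolate $f$ at the zeros of $\psi_k$. Then $f(x)-p(x)=f^{(k)}(\xi_x)\psi_k(x)/a_k$ with $|\xi_x|\le|x|+2k^\gamma$. Since $p\perp\psi_k$, Lemma 2.1 yields

$$
|a_kf_k|\le Cr^ke^{2rk^\gamma}\int e^{r|x|}\psi_k^2\rho\,dx\le r^ke^{o(k)}.\qquad∎
$$

## 3 Convergence of the generalized method of moments

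Define

$$
L(z)=\int e^{-zy}\rho(y)\,dy,\qquad R=\inf\{|z|:z\in\mathbb C,\ L(z)=0\}\in(0,\infty].
$$

Convolution with $\rho$ multiplies $e^{zx}$ by $L(z)$. Hence, for $r>\tau(f)$,

$$
(f*\rho)(x)=\frac1{2\pi i}\oint_{|z|=r}f^\sharp(z)L(z)e^{zx}\,dz. \tag{3.1}
$$

In particular, $\tau(f*\rho)\le\tau(f)$. The matrix of the linear system (1.4) is $B^{(K)}=\big(\int\psi_i(\psi_k*\rho)\rho\big)_{i,k=0}^K$.

**Lemma 3.1.** *We have $\det B^{(K)}=1$ for all $K$. Convolution with $\rho$ is injective on functions of type less than $R$. Moreover, $R=\infty$ if and only if $\rho$ is Gaussian.*

*Proof.* Convolution with a probability measure having all moments preserves the leading term of a polynomial. Thus $B^{(K)}$ is triangular with unit diagonal. The same observation shows that (1.3) has a unique solution.

Suppose that $\tau(f)<r<R$ and $f*\rho=0$. Differentiating (3.1) at $x=0$ gives $\oint f^\sharp L\,z^n\,dz=0$ for all $n\ge0$. By Taylor expansion, we may replace $z^n$ with $e^{zx}/L(z)$. Then (2.2) gives $f=0$.

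By the tail bound, $L$ is entire of finite order. If it has no zeros, Hadamard's factorization gives $L=e^P$ for a polynomial $P$. Marcinkiewicz's theorem [13] states that a characteristic function of this form has $\deg P\le2$, so $\rho$ is Gaussian. The converse is immediate. ∎

### 3.1 Convergence analysis for the truncation bias

Let $u_k\in\mathcal P_k$ solve $u_k*\rho=\psi_k$, and write $g=\sum_k\theta_k\psi_k$. By (1.4), the approximations are the partial sums of a single series:

$$
w_K=\sum_{k=0}^K\theta_ku_k. \tag{3.2}
$$

Whenever $L$ has no zero of modulus $r$, set

$$
u_{k,r}(x)=\frac1{2\pi i}\oint_{|z|=r}\frac{\psi_k^\sharp(z)}{L(z)}e^{zx}\,dz.
$$

Then $u_{k,r}*\rho=\psi_k$. By Lemma 2.2, for fixed $j$ and $r$, and uniformly in $x\in\mathbb C$,

$$
|u_{k,r}^{(j)}(x)|\le a_kr^{-k}e^{o(k)}e^{r|x|}. \tag{3.3}
$$

For $r<R$ the only enclosed pole is the origin, so $u_{k,r}$ is a polynomial and equals $u_k$.

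**Lemma 3.2.** *Suppose that $R<\infty$, and let $I$ be a bounded nondegenerate interval. Then both $\|u_k\|$ and $\|u_k\|_I$ equal $a_kR^{-k}e^{o(k)}$. Moreover, there is a finite-dimensional space $E$ of functions of type at most $R$ such that $u_{k,r}-u_k\in E$ for all $k$ and all $r>R$ sufficiently close to $R$.*

*Proof.* The upper bounds follow from (3.3) by letting $r\uparrow R$.

Let $Q$ be the monic polynomial whose zeros are those of $L$ on $|z|=R$, with their multiplicities. Take $r>R$ such that $L$ has no zeros in $R<|z|\le r$. By the residue theorem, $u_{k,r}-u_k$ belongs to $E=\ker Q(\partial)$.

Choose a zero $z_0$ of $Q$ and put $Q_0=Q/(z-z_0)$. The only pole of $Q_0/L$ in $|z|\le r$ is a simple pole at $z_0$, with some residue $b_0\ne0$. Therefore

$$
Q_0(\partial)u_k(x)=Q_0(\partial)u_{k,r}(x)-b_0\,\psi_k^\sharp(z_0)e^{z_0x}.
$$

On $I$, the last term has modulus $a_kR^{-k}e^{o(k)}$ by Lemma 2.2. The preceding term is exponentially smaller by (3.3). The lower bound for $\|u_k\|_I$ now follows from (2.1), and $\|u_k\|\ge c\|u_k\|_I$. ∎

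We can now state the main result.

**Theorem 3.3.** *If $\rho$ is Gaussian, then $\delta(K)\to0$. If $\rho$ is not Gaussian, then $R<\infty$ and the following statements hold.*

*(i) If $\tau(W')<R$, then*

$$
\limsup_{K\to\infty}\delta(K)^{1/K}=\frac{\tau(W')}R<1.
$$

*(ii) If $\tau(W')>R$, and in particular if $W'$ is not entire, then $\delta(K)$ does not tend to zero.*

*(iii) If $\tau(W'*\rho)>R$, then for every bounded nondegenerate interval $I$,*

$$
\limsup_{K\to\infty}\delta(K)^{1/K}=\limsup_{K\to\infty}\|w_K\|_I^{1/K}=\frac{\tau(W'*\rho)}R\in(1,\infty].
$$

*(iv) The spectral norm of $(B^{(K)})^{-1}$ equals $a_KR^{-K}e^{o(K)}$, which is at least $K^{(1-1/\alpha-o(1))K}$.*

*Proof.* Let $X,X'$ be independent with density $\rho$, and let $\bar\rho$ be the density of $X-X'$.

Suppose first that $\rho$ is Gaussian, and let $p$ be the orthogonal projection of $W'$ onto $\mathcal P_K$ in $L^2(\bar\rho)$. For $q\in\mathcal P_K$, the conditional expectation $\mathbb E[q(X)\mid X-X']$ is a polynomial of degree at most $K$ in $X-X'$. Hence

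$$
\int q\,\big((W'-p)*\rho\big)\,\rho\,dx=\mathbb E\big[q(X)\,(W'-p)(X-X')\big]=0.
$$

Thus $w_K=p$, and $w_K\to W'$ in $L^2(\bar\rho)$. Since $\rho\le C\bar\rho$, we obtain $\delta(K)\to0$.

Now let $\rho$ be non-Gaussian. Proposition 2.3 and Lemma 3.2 give

$$
\limsup_k\|\theta_ku_k\|^{1/k}=\limsup_k\|\theta_ku_k\|_I^{1/k}=\frac{\tau(g)}R. \tag{3.4}
$$

(i) We have $\tau(g)\le\tau(W')<R$. For every $r\in(\tau(g),R)$, Proposition 2.3 and (3.3) give $\sum_k|\theta_ku_k(x)|\le Ce^{r|x|}$ on $\mathbb C$. Thus $w_K$ converges, locally uniformly and in $L^2(\rho)$, to a function $w$ with $\tau(w)\le\tau(g)$. By dominated convergence, $w*\rho=g$. Lemma 3.1 then shows that $w=W'$, and so $\tau(g)=\tau(W')$.

Since the upper limit in (3.4) is less than one, the tails of the series have the same exponential rate as its terms. That is, $\limsup_K\|w_K-W'\|^{1/K}=\tau(W')/R$. Moreover, $\epsilon(K)^{1/K}\to0$ by Proposition 2.3, because $a_k^{1/k}\to\infty$. The claim follows from (1.5).

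(ii) Suppose that $\delta(K)\to0$. Then $w_K\to W'$ in $L^2(\rho)$, and (3.4) forces $\tau(g)\le R$. Take $r>R$ close to $R$. By (3.3), the series $\sum_k\theta_ku_{k,r}$ converges in $L^2(\rho)$ to a function of type at most $r$. Consequently $\sum_k\theta_k(u_{k,r}-u_k)$ also converges, and its sum lies in the finite-dimensional space $E$. Therefore $\tau(W')\le r$. Letting $r\downarrow R$ gives $\tau(W')\le R$.

(iii) When the upper limit in (3.4) exceeds one, the partial sums have the same exponential rate as the terms. It remains to note that $\delta(K)/2$ and $\|w_K\|$ differ by at most $\|W'\|$.

(iv) The columns of $(B^{(K)})^{-1}$ are the coordinate vectors of $u_0,\dots,u_K$. Its norm thus lies between $\max_{k\le K}\|u_k\|$ and $\sqrt{K+1}$ times this number. By Lemma 2.1, $a_kR^{-k}$ is eventually increasing and $a_K\ge c\,2^{-K}(K!)^{1-\gamma}$. We conclude by Lemma 3.2, since $\gamma>1/\alpha$ was arbitrary. ∎

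For polynomial confinement, divergence can be checked without knowing $\rho$.

**Corollary 3.4.** *Let $V$ be a polynomial. Suppose that $W^{(m+1)}=p+f$ for some $m\ge0$, where $p$ is a polynomial and $f\in L^2(\mathbb R)$ has a Fourier transform that is not compactly supported. Then*

$$
\limsup_{K\to\infty}\delta(K)^{1/K}=\infty.
$$

*In particular, this holds for every nonzero kernel with $|W'(x)|\le Ce^{-c|x|}$.*

*Proof.* If $\tau(g)<\infty$, then $f*\rho=g^{(m)}-p*\rho$ is square integrable and of finite type. By the Paley–Wiener theorem, $\hat f\hat\rho$ has compact support. This is impossible, since $\hat\rho$ has only isolated zeros. Hence $\tau(g)=\infty$.

The density $\rho$ is not Gaussian, for otherwise $g=-\sigma\rho'/\rho-V'$ would be a polynomial. Theorem 3.3(iii) now applies. For the last claim, the Fourier transform of a nonzero exponentially decaying function is real analytic and nonzero, so it cannot have compact support. ∎

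**Remark 3.5.** The Gaussian characterization fails for $\alpha=1$. Take $\rho(x)=1/(2\cosh(\pi x/2))$, for which $L(z)=1/\cos z$ near the origin. Expanding $e^{zx}\cos z$ and $e^{zx}\cos^2z$ in powers of $\tan z$ gives the orthogonal polynomials of $\rho$ and $\bar\rho$, respectively. Convolution with $\rho$ maps the second family to the first. Hence $w_K$ is again the orthogonal projection in $L^2(\bar\rho)$, and it converges for every kernel in that space. This example and the Gaussian one are instances of the polynomial expansions of Eagleson [8].

### 3.2 The multidimensional case

In $\mathbb R^d$ we replace derivatives by gradients, let $\mathcal P_K$ be the polynomials of total degree at most $K$, and impose (1.3) and (1.4) componentwise. The Gaussian part of Theorem 3.3 holds with the same proof.

Suppose now that $\rho$ and $W$ are radial, and define $R$ from $L(z)=\int e^{-zy_1}\rho(y)\,dy$. A radial vector field has the form $f(|x|)x/|x|$ with an odd *profile* $f$. We define its type to be $\tau(f)$.

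**Theorem 3.6.** *Let $d\ge2$, and let $\rho$ and $W$ be radial, with $\rho$ non-Gaussian. Then $R<\infty$, and statements (i)–(iii) of Theorem 3.3 hold for $\nabla W$, with $I$ any cube.*

*Proof.* A radial density with a Gaussian marginal is Gaussian, so $R<\infty$. Convolution and $\Pi_K$ commute with orthogonal transformations, so $w_K$ is a radial field with an odd polynomial profile.

The $L^2(\rho)$ norm of a radial field is the norm of its profile for the even probability density $c|s|^{d-1}\rho(s,0,\dots,0)$. Let $\psi_k$, $\kappa_k$ and $a_k$ now refer to this density. Lemma 2.1 and Proposition 2.3 apply to it, and only odd $k$ occur in (3.2).

*Step 1: the Borel transform.* We replace $e^{zx}$ with the spherical average

$$
\mathbf e_z(x)=\int_{S^{d-1}}\omega\,e^{z\omega\cdot x}\,d\omega.
$$

It satisfies $\mathbf e_z*\rho=L(z)\mathbf e_z$ and $\Delta\mathbf e_z=z^2\mathbf e_z$. Its profile is bounded by $e^{|zs|}$ and equals $\sum_{n\text{ odd}}(zs)^n/\Lambda_n$, where

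$$
\Lambda_{2m+1}=d\,4^mm!\prod_{j=1}^m\Big(\frac d2+j\Big).
$$

The ratio $\Lambda_n/n!$ is at least one and grows polynomially. Hence (2.2) and (3.1) hold with $f^\sharp(z)=\sum_{n\text{ odd}}f^{(n)}(0)\frac{\Lambda_n}{n!}z^{-n-1}$.

*Step 2: the analogue of Lemma 2.2.* Let $k=2m+1$, $b=m+d/2$, and $\psi_k(s)=\kappa_ks\prod_{i=1}^m(s^2-x_i^2)$. The Grace–Walsh–Szegő theorem in the variables $x_i^2$ gives

$$
\frac{z^{k+1}\psi_k^\sharp(z)}{\kappa_k\Lambda_k}=F(y):=\sum_{j=0}^m\frac{(-y)^j}{j!\,b(b-1)\cdots(b-j+1)},
$$

where $y=\xi z^2/4$ and $|\xi|\le4k^{2\gamma}$. We must show that $|F(y)|=e^{o(m)}$ when $y=o(m^2)$.

Since $b(b-1)\cdots(b-j+1)\ge(m/e)^j$, we have $|F(y)|\le e^{e|y|/m}$. Comparing coefficients shows that $bF'-yF''+F=O(y^m)$ at the origin. Therefore the Taylor coefficients $v_j$ of $-F'/F$ satisfy

$$
bv_0=1,\qquad (b-j)v_j=-\sum_{i=0}^{j-1}v_iv_{j-1-i}\quad(1\le j<m).
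$$

For $j\le m/2$ we have $b-j\ge m/2$, and comparison with the recursion for the Catalan numbers gives $|v_j|\le4^j(2/m)^{2j+1}$.

Set $\Phi(y)=\sum_{j\le m/2}v_jy^{j+1}/(j+1)$. On the disc $|y|\le m^2/32$ we have $|\Phi(y)|\le4|y|/m$. The function $Fe^\Phi-1$ is bounded there by $2e^m$ and vanishes at zero to order at least $m/2$. By the Schwarz lemma,

$$
|F(y)e^{\Phi(y)}-1|\le2e^m\big(32|y|/m^2\big)^{m/2}.
$$

When $y=o(m^2)$, the right-hand side tends to zero and $\Phi(y)=o(m)$, as required.

*Step 3: conclusion.* The injectivity argument of Lemma 3.1 works with odd powers of $z$, since $\mathbf e_z/L(z)$ is odd in $z$. In Lemma 3.2, the space $E$ is spanned by finitely many $z$-derivatives of $\mathbf e_z$ at the zeros of $Q$. The polynomial $Q$ is even. We take $Q_0=Q/(z^2-z_0^2)$ and replace $\partial^2$ with $\Delta$. The integrand is odd, so its residues at $\pm z_0$ are equal. Their sum is a fixed nonzero multiple of $\psi_k^\sharp(z_0)\mathbf e_{z_0}$, and the analytic field $\mathbf e_{z_0}$ does not vanish identically on any cube. Thus Lemma 3.2 holds for odd $k$, and the proofs of (i)–(iii) are unchanged. ∎

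## 4 The choice of the truncation level

Theorem 3.3 concerns upper limits, so it leaves open the possibility that a careful choice of $K$ avoids the bad values. We now show that, typically, it cannot.

### 4.1 Inconsistency of every selection rule

Let $V_0,W_0,\rho$ be even functions on $\mathbb R^d$ satisfying Assumption 1.1, with $\rho$ non-Gaussian. All the models

$$
W=W_0+h,\qquad V=V_0-h*\rho \tag{4.1}
$$

have the invariant density $\rho$. In each of them $V$ is given to the observer. We draw an even short-range perturbation at random:

$$
h(x)=\frac{\Xi(x)+\Xi(-x)}{\cosh|x|}.
$$

Here $\Xi$ is a centered stationary Gaussian field with spectral density $(1+|\xi|^2)^{-m}$, and $m\ge d+3$ is an arbitrarily large integer. Almost surely $h$ is $C^2$, and it decays exponentially together with its first two derivatives.

The Cameron–Martin space of $\Xi$ is $H^m(\mathbb R^d)$. Therefore, for each nonzero even $\varphi\in C_c^\infty$, we can write

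$$
h=\frac{\zeta\,\varphi}{n(\varphi)}+h^\perp,\qquad 0<n(\varphi)\le C\big\|\varphi\cosh|\cdot|\big\|_{H^m}, \tag{4.2}
$$

where $\zeta$ is standard normal and independent of $h^\perp$.

After a rotation, the first marginal of $\rho$ is non-Gaussian. For a probability measure $\nu$, put $L_\nu(z)=\int e^{-zy_1}\nu(dy)$, and define $R<\infty$ from $L=L_\rho$. Choose $R<r_1<r_2$ such that $L$ has no zeros in $R<|z|\le r_2$. Let $I=[-1,1]^d$, and let $\mathcal N$ be the set of probability measures satisfying

$$
\nu\ge c_0\,dx\ \text{ on }I,\qquad\int e^{c_0|x|^\alpha}d\nu\le\frac1{c_0},\qquad\sup_{|z|\le r_2}|L_\nu-L|\le\frac12\min_{r_1\le|z|\le r_2}|L|. \tag{4.3}
$$

The constant $c_0>0$ is fixed and may be as small as we wish. In particular, we take it so that $\rho\in\mathcal N$.

For $\nu\in\mathcal N$, let $S_K^\nu f$ be the polynomial $p\in\mathcal P_K$ such that $p*\nu$ is the orthogonal projection of $f$ onto $\mathcal P_K$ in $L^2(\nu)$. The next estimate is uniform in $\nu$, which will allow $K$ to be arbitrarily large compared with the amount of data.

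**Proposition 4.1.** *For every $M\ge1$ there are $K_0$ and nonzero even functions $\varphi_K\in C_c^\infty$ such that*

$$
\|S_K^\nu(\nabla\varphi_K*\rho)\|_I\ge M^Kn(\varphi_K)\qquad\text{for all }K\ge K_0\text{ and }\nu\in\mathcal N.
$$

*Proof.* All constants below are uniform over $\mathcal N$.

*Step 1: an upper bound.* We claim that

$$
\|S_K^\nu f\|_I\le(CK)^K\|f\|_{L^2(\nu)}. \tag{4.4}
$$

By the first condition in (4.3), (2.1), and Cauchy's estimates, the monomial coefficients of the projection of $f$ are bounded by $C^K\|f\|_{L^2(\nu)}$. On polynomials, the inverse of convolution with $\nu$ is $\sum_\beta b_\beta\partial^\beta$, where $b_\beta$ are the Taylor coefficients of $1/\int e^{-z\cdot y}\nu(dy)$. By the second condition in (4.3), this function is bounded by $2$ on a fixed polydisc, so $|b_\beta|\le2C^{|\beta|}$. On $\mathcal P_K$, each $\partial^\beta$ multiplies coefficients by at most $K^K$. This proves (4.4).

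*Step 2: a lower bound for Appell polynomials.* The polynomial $A_j$ with $A_j*\nu=x_1^j/j!$ is the coefficient of $z^j$ in $e^{zx_1}/L_\nu(z)$. By Rouché's theorem, $L_\nu$ and $L$ have the same positive number of zeros in $|z|<r_1$. Neither has a zero in $r_1\le|z|\le r_2$. Write

$$
L_\nu(z)=(z-z_\nu)Q_\nu(z)G_\nu(z),
$$

where $z_\nu$ is one of these zeros and the monic polynomial $Q_\nu$ collects the others. The coefficients of $Q_\nu$ are bounded. We have $c\le|G_\nu|\le C$ on $|z|=r_2$, and hence in the whole disc by the maximum principle.

Now $Q_\nu(\partial_1)A_j(0)$ is the coefficient of $z^j$ in $1/((z-z_\nu)G_\nu(z))$. By the residue theorem it equals

$$
-\frac{z_\nu^{-j-1}}{G_\nu(z_\nu)}+O(r_2^{-j}).
$$

Since $|z_\nu|<r_1<r_2$, (2.1) gives $\|A_j\|_I\ge r_2^{-j}$ for all large $j$.

*Step 3: a small perturbation with almost the same convolution.* We enlarge the contour, as Hurwitz [10] did for Bernoulli polynomials. Choose $r>\max(1,Mr_2)$ such that $L$ has no zero of modulus $r$. Let $k$ be the even number in $\{K,K+1\}$, and set

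$$
H(x)=\frac1{2\pi i}\oint_{|z|=r}\frac{e^{zx_1}}{z^{k+1}L(z)}\,dz.
$$

This function is real and even, $H*\rho=x_1^k/k!$, and $|\partial^\beta H(x)|\le C_\beta r^{-k}e^{r|x|}$. As $k-1\le K$, we have $S_K^\nu(\nabla H*\rho)=(A_{k-1},0,\dots,0)$.

Let $\chi\in C_c^\infty$ be even and equal to one on the unit ball, and put $\varphi_K(x)=\chi(x/K^\gamma)H(x)$. Since $\gamma<1$, we have $n(\varphi_K)\le r^{-K}e^{o(K)}$. By Jensen's inequality and the tail bounds,

$$
\|\nabla(H-\varphi_K)*\rho\|_{L^2(\nu)}^2\le C\iint_{|x-y|>K^\gamma}e^{2r|x-y|}\rho(y)\,dy\,\nu(dx)\le Ce^{-cK^{\gamma\alpha}}.
$$

Because $\gamma\alpha>1$, this error is still superexponentially small after applying (4.4). Step 2 therefore gives $\|S_K^\nu(\nabla\varphi_K*\rho)\|_I\ge c\,r_2^{-K}$, and the result follows from $r>Mr_2$. ∎

**Theorem 4.2.** *In every dimension, for almost every $h$, the model (4.1) satisfies*

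$$
\lim_{K\to\infty}\|w_K\|_I^{1/K}=\lim_{K\to\infty}\delta(K)^{1/K}=\infty.
$$

*Proof.* Fix $\nu\in\mathcal N$, and let $w_K^\nu(h)$ solve (1.3) with $V=V_0-h*\rho$. By linearity,

$$
w_K^\nu(h)=w_K^\nu(0)+S_K^\nu(\nabla h*\rho).
$$

Apply Proposition 4.1 with $2M$ in place of $M$, and use (4.2) with $\varphi=\varphi_K$. Given $h^\perp$, the values of $\zeta$ for which $\|w_K^\nu(h)\|_I\le M^K$ lie in an interval of length $2\cdot2^{-K}$. Hence

$$
\mathbb P\big(\|w_K^\nu(h)\|_I\le M^K\big)\le2^{-K}\qquad(K\ge K_0,\ \nu\in\mathcal N). \tag{4.5}
$$

Take $\nu=\rho$ and apply the Borel–Cantelli lemma for each integer $M$. The claim for $\delta(K)$ follows from $\delta(K)/2\ge c\|w_K\|_I-\|\nabla W\|$. ∎

We now return to the particle system, with $d=1$. Suppose that $V_0,W_0\in C^2$, that $U=V_0+W_0*\rho$ satisfies $U''\ge\lambda>0$, and that

$$
\ell:=\|W_0''\|_\infty+\eta<\lambda/3
$$

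for some $\eta>0$. We condition $h$ on the event $\|h''\|_\infty<\eta$, which has positive probability. If $W_0''\ge\eta$, then every resulting $W$ is convex and every $V$ is uniformly convex. As in the analysis of [19], the particles start independently with law $\rho$.

**Theorem 4.3.** *In this setting, consider any sequence of pairs $(T,N)$ with $T\to\infty$ and $T/N\to0$. Then*

$$
\inf_{K\ge0}\|\widetilde w_K-W'\|\longrightarrow\min_{K\ge0}\|w_K-W'\|
$$

*in probability under the joint law of $h$ and the data, and the limit is almost surely positive. Consequently, for almost every $h$, no choice of $K$ makes $\widetilde w_K$ consistent along this sequence, even if $K$ depends on the data and on $W$.*

*Proof. Step 1: reduction to data independent of $h$.* The drift of particle $n$ is $-U'(X_t^{(n)})+D_t^{(n)}$, where

$$
D_t^{(n)}=(W'*\rho)(X^{(n)}_t)-\frac1N\sum_{i=1}^NW'(X_t^{(n)}-X_t^{(i)}).
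$$

Let $Z^{(n)}$ have drift $-U'$, with the same noise and initial value. These processes are independent and stationary with law $\rho$. Put $e(t)^2=\mathbb E|X_t^{(n)}-Z_t^{(n)}|^2$.

The expression $D^{(n)}_t$ evaluated at the $Z^{(i)}_t$ has mean square at most $C/N$. Since $W'$ is $\ell$-Lipschitz, it follows that

$$
\big(\mathbb E|D_t^{(n)}|^2\big)^{1/2}\le3\ell e(t)+\frac C{\sqrt N},\qquad (e^2)'\le-2(\lambda-3\ell)e^2+\frac{2Ce}{\sqrt N}.
$$

Thus $\mathbb E|D_t^{(1)}|^2\le C/N$, uniformly in $t$ and $h$. By Girsanov's theorem, the relative entropy of the law of $Y$ with respect to that of $Z^{(1)}$ on $[0,T]$ is at most

$$
\frac1{4\sigma}\int_0^T\mathbb E|D_t^{(1)}|^2\,dt\le\frac{CT}N\to0.
$$

By Pinsker's inequality, we may replace $Y$ with $Z^{(1)}$, which is independent of $h$.

*Step 2: the occupation measure belongs to $\mathcal N$.* For small $c_0$, the occupation measure $\nu$ of $Z^{(1)}$ almost surely satisfies (4.3) for all large $T$. The last two conditions follow from the ergodic theorem and Vitali's theorem.

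For the first condition, consider the minimum over $I$ of the occupation density accumulated during $[j,j+1]$. These minima form a stationary ergodic sequence. They are positive with positive probability, by Girsanov's theorem and the fact that Brownian local time is positive in the interior of the range. The ergodic theorem then gives a deterministic positive lower bound for the density of $\nu$ on $I$, valid for all large $T$.

*Step 3: conclusion.* Conditioning $h$ changes (4.5) by at most a constant factor. By independence, for all large $K_1$,

$$
\mathbb P\big(\|\widetilde w_K\|_I\le2^K\text{ for some }K\ge K_1\big)\le\mathbb P(\nu\notin\mathcal N)+C2^{-K_1}.
$$

For each fixed $K$, the ergodic theorem gives $\widetilde w_K\to w_K$. Hence, outside an event whose probability vanishes as $T\to\infty$ and then $K_1\to\infty$, both infima in the statement are attained at levels below $K_1$. This proves the convergence.

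The limiting minimum exists by Theorem 4.2, and it is positive unless $W'$ is a polynomial. Given $h^\perp$ in (4.2), this happens for at most one value of $\zeta$, so it has probability zero. Finally, consistency on a set of $h$ of positive probability would, by dominated convergence, force the limit to vanish on that set. ∎

**Remark 4.4.** If $W_0$ is quadratic, these kernels are identifiable within the class of polynomials plus $L^2(\mathbb R)$ functions. Indeed, $V$ and $\rho$ determine $W'*\rho$, and convolution with $\rho$ is injective on that class because $\hat\rho$ has isolated zeros.

Theorem 4.3 concerns the solution of the linear system, before the projection used in the analysis of [19]. Its coefficient vector has Euclidean norm $\|\widetilde w_K\|_{L^2(\nu)}\ge c\|\widetilde w_K\|_I$. If the admissible sets grow at most exponentially in $K$, then with high probability the projection returns a boundary point for all large $K$.

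### 4.2 A convergent variant for convex potentials

Convexity of $W$ is a standard hypothesis on (1.1), but the estimator (1.3) does not use it. Monotonicity is known to regularize related inverse problems [5]. We therefore define

$$
w_K^+=\operatorname*{arg\,min}\big\{\|p*\rho-g\|:\ p\in\mathcal P_K,\ p'\ge0\big\}.
$$

Equivalently, we minimize the Euclidean residual of the same linear system over a closed convex cone.

**Theorem 4.5.** *Let $V$ be uniformly convex and $W$ convex. Suppose that $W'$ is the only nondecreasing function $f$ for which $f*\rho$ converges absolutely and equals $g$. Then $w_K^+\to W'$ locally uniformly.*

*The uniqueness hypothesis holds if $W'$ is bounded. It also holds if $W'$ has polynomial growth and $\hat\rho$ has no real zeros.*

*Proof.* By truncation and mollification, $W'$ is a limit in $L^2(\bar\rho)$ of functions $c+\int_0^xq^2$, with $q$ continuous and compactly supported. Polynomials approximate such $q$ in the norm $\sup_xe^{-|x|}|q(x)|$, by the classical solution of Bernstein's approximation problem. Hence nondecreasing polynomials approximate $W'$ in $L^2(\bar\rho)$.

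Jensen's inequality gives $\|f*\rho\|\le\|f\|_{L^2(\bar\rho)}$. Therefore $g_K:=w_K^+*\rho\to g$ in $L^2(\rho)$. The convergence is also pointwise, since the $g_K$ are monotone and $g$ is continuous.

For $b>0$, let $J_b(y)=\int_{-b}^b\rho(s-y)\,ds$. Then

$$
\int(w_K^+)'(y)\,J_b(y)\,dy=g_K(b)-g_K(-b)\le C_b.
$$

The function $J_b$ is log-concave and at most one, so its minimum between $0$ and $y$ is at least $J_b(0)J_b(y)$. It follows that

$$
|w_K^+(y)-w_K^+(0)|\le C_b'/J_b(y).
$$

If $b\ge|x|+2$, uniform convexity of $-\log\rho$ gives $\rho(x-y)/J_b(y)\le Ce^{-c|y|}$. Since $g_K(0)$ is bounded, so is $w_K^+(0)$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a nondecreasing function $f$. Dominated convergence gives $f*\rho=g$, so $f=W'$. Pointwise convergence of monotone functions to a continuous limit is locally uniform.

It remains to check the two sufficient conditions. Let $f$ be a nondecreasing solution. If $W'$ is bounded, then so are $g$ and $f$. The finite measures $df$ and $dW'$ have the same convolution with $\rho$, and they coincide because $\hat\rho$ has isolated zeros. The equation $f*\rho=g$ then fixes the additive constant.

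In the second case, the inequality $f(x+1)-f(x)\le C\big(g(x+2)-g(x-1)\big)$ shows that $f$ has polynomial growth. The Fourier transform of the tempered distribution $f-W'$ is annihilated by the smooth, nowhere vanishing function $\hat\rho$. Hence $f=W'$. ∎

**Remark 4.6.** No method based only on $\rho$ can dispense with the uniqueness hypothesis, since two nondecreasing solutions give two convex models with the same equilibrium. For fixed $K$, the constrained minimizer depends continuously on finitely many time averages. Whenever these averages converge in probability, its empirical version is therefore consistent if $K$ grows sufficiently slowly.

## 5 Examples

We take $V(x)=x^2/2$ and $\sigma=1$, as in the numerical experiments of [19].

**A convergent non-polynomial kernel.** For $W(x)=\cosh x$, the invariant density is even and satisfies $(-\log\rho)''\ge2$. Gaussian concentration gives $L(s)\le e^{s^2/4}$ for real $s$. The Taylor coefficients of $L$ are nonnegative, so $|L(z)-1|\le e^{|z|^2/4}-1$. Thus $R\ge2\sqrt{\log2}$. Since $\tau(W')=1$, Theorem 3.3(i) gives

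$$
\limsup_{K\to\infty}\delta(K)^{1/K}=1/R<0.61.
$$

**Short-range kernels.** The potentials

$$
W(x)=D\big(1-e^{-a(x^2-r^2)}\big)^2\qquad\text{and}\qquad W(x)=-\frac A{\sqrt{2\pi}}e^{-x^2/2}
$$

are reconstructed in [19] with $K=11$ and $K=9$, respectively. Both kernels decay exponentially. By Corollary 3.4, $\limsup_K\delta(K)^{1/K}=\infty$ for all positive values of the parameters and every invariant density. Those reconstructions therefore estimate early partial sums of a divergent series.

**A convex analytic potential.** For $W(x)=\sqrt{1+x^2}$, the system lies in the convex setting of [14], so it has a unique equilibrium and uniform propagation of chaos. The function $W''(x)=(1+x^2)^{-3/2}$ is square integrable and not entire. By Corollary 3.4, the unconstrained method diverges superexponentially. Since $W'$ is bounded, the constrained method converges by Theorem 4.5.

## 6 Conclusion

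Outside the Gaussian case, increasing the polynomial degree recovers only those kernels whose exponential type does not exceed the modulus of the first zero of the Laplace transform of the equilibrium. The failure occurs with exact data and for identifiable kernels, and typically it cannot be avoided by selecting the degree. For convex potentials, imposing convexity on the estimator is enough to remove it whenever the potential is identifiable in that class.

Several questions remain. We have not treated the boundary case $\tau(W')=R$. For non-radial equilibria in higher dimensions, we have proved divergence for almost every perturbation, but no criterion for an individual kernel. The condition $T=o(N)$ in Theorem 4.3 serves only to decouple the data from the perturbation, and it would be interesting to remove it. Finally, finite-sample rates for the constrained estimator would show how quickly its degree may grow.

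## References

1. C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij, and S.-Y. Zhou, *Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs*, Probab. Theory Related Fields (2025).
2. D. Belomestny, V. Pilipauskaitė, and M. Podolskij, *Semiparametric estimation of McKean–Vlasov SDEs*, Ann. Inst. Henri Poincaré Probab. Stat., 59 (2023).
3. D. Belomestny, M. Podolskij, and S.-Y. Zhou, *On nonparametric estimation of the interaction function in particle system models*, arXiv:2402.14419.
4. R. P. Boas and R. C. Buck, *Polynomial Expansions of Analytic Functions*, Springer, 1958.
5. D. Chetverikov and D. Wilhelm, *Nonparametric instrumental variable estimation under monotonicity*, Econometrica, 85 (2017).
6. F. Comte, V. Genon-Catalot, and C. Larédo, *Nonparametric moment method for scalar McKean–Vlasov stochastic differential equations*, ESAIM Probab. Stat. (2025).
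7. L. Della Maestra and M. Hoffmann, *Nonparametric estimation for interacting particle systems: McKean–Vlasov models*, Probab. Theory Related Fields, 182 (2022).
8. G. K. Eagleson, *Polynomial expansions of bivariate distributions*, Ann. Math. Statist., 35 (1964).
9. V. Genon-Catalot and C. Larédo, *Inference for ergodic McKean–Vlasov stochastic differential equations with polynomial interactions*, Ann. Inst. Henri Poincaré Probab. Stat., 60 (2024).
10. A. Hurwitz, *Sur l'intégrale finie d'une fonction entière*, Acta Math., 20 (1897).
11. Q. Lang and F. Lu, *Learning interaction kernels in mean-field equations of first-order systems of interacting particles*, SIAM J. Sci. Comput., 44 (2022).
12. Q. Lang and F. Lu, *Identifiability of interaction kernels in mean-field equations of interacting particles*, Found. Data Sci., 5 (2023).
13. E. Lukacs, *Characteristic Functions*, 2nd ed., Griffin, 1970.
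14. F. Malrieu, *Logarithmic Sobolev inequalities for some nonlinear PDE's*, Stochastic Process. Appl., 95 (2001).
15. L. Mattner, *Completeness of location families, translated moments, and uniqueness of charges*, Probab. Theory Related Fields, 92 (1992).
16. H. N. Mhaskar, *Introduction to the Theory of Weighted Polynomial Approximation*, World Scientific, 1996.
17. R. Nickl, G. A. Pavliotis, and K. Ray, *Bayesian nonparametric inference in McKean–Vlasov models*, Ann. Statist., 53 (2025).
18. G. A. Pavliotis and A. Zanoni, *A method of moments estimator for interacting particle systems and their mean field limit*, SIAM/ASA J. Uncertain. Quantif., 12 (2024).
19. G. A. Pavliotis and A. Zanoni, *A Fourier-based inference method for learning interaction kernels in particle systems*, arXiv:2505.05207.
20. Q. I. Rahman and G. Schmeisser, *Analytic Theory of Polynomials*, Oxford University Press, 2002.
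21. T. I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl., 30 (1980).
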